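\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Wc{\mathcal{W}}
\def\1{{\bf 1}}
\def\eps{\varepsilon}

\title{Exponentially small wagers between competitive Agents\\ under linear contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Elie and Possama\"i, a Principal optimally pays several competitive Agents with contracts that are linear in output. We ask how large a zero-sum wager on the output path has to be for the Agents to upset such a contract over a long horizon $T$. We assume constant coefficients, costs of at least quadratic growth, and a one-shot game whose equilibrium is unique and Lipschitz in the incentives. We also assume that the game linearized at the contract is irreducible, which we check for generic parameters in a symmetric linear-quadratic firm. The critical stake is then $e^{-(\lambda+o(1))T}$, where $\lambda>0$ is the first moment Lyapunov exponent of an explicit linear SDE. Stakes $e^{-\mu T}$ with $\mu>\lambda$ have an exponentially small effect. For $0\le\mu<\lambda$, the set of equilibrium gains per unit of time converges to $(1-\mu/\lambda)\Wc$, where $\Wc$ is an explicit convex body with the origin in its interior. Some wager then has a unique equilibrium in which every Agent gains an amount of order $T$, and under the optimal contract the Principal loses at least the total. In the symmetric two-Agent firm, for generic parameters, $\lambda$ grows like the square of the gap between the competition indices.
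\end{abstract}

\noindent\textit{AMS 2020 subject classification:} 91B41, 91A15, 60H10\\
\textit{JEL classification:} C73, D86, J33, M52

\section{Introduction}

An employer can write the wage schedule of her staff, but she has little control over what they promise each other. She may prevent large side payments. A bet of a few cents between two colleagues on whose project will do better is another matter, and it is natural to think that she can ignore it. This paper determines when she can, for linear contracts in a standard continuous-time model.

\vspace{0.5em}
The optimality of linear contracts under moral hazard goes back to Holmstr\"om and Milgrom \cite{hm}, and was extended to teams by Koo, Shim and Sung \cite{koo}. Elie and Possama\"i \cite{ep} consider Agents who can help or damage each other's projects and who enjoy outperforming their colleagues. Their optimal contract is again linear. It subtracts from each wage the exact satisfaction that the Agent draws from the comparison, so it presumes that the Principal knows everything that is at stake between the Agents. Unrestricted side contracts have been studied in static models since Holmstr\"om and Milgrom \cite{hm2} and Itoh \cite{itoh}. Our question concerns their size: if the Agents can add to their wages a zero-sum transfer bounded by $\eps$, which we call a wager, how small must $\eps$ be to be harmless? With a single Agent, changing the wage by at most $\eps$ changes his certainty equivalent by at most $\eps$, whatever the horizon. With several Agents the answer is quite different.

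\vspace{0.5em}
That small perturbations can defeat backward induction is known for repeated games with observable actions. Radner \cite{radner} showed it for $\eps$-equilibria, Chou and Geanakoplos \cite{cg} for a small last-period commitment in smooth games, and Conlon \cite{conlon} for very small $\eps$ in smooth games. Neyman \cite{neyman} obtained cooperation from an exponentially small departure from common knowledge of the horizon. These works are the closest to ours in spirit. More recently, Zhang \cite{zhang} studied how the efficiency of static and stochastic differential games can jump under small payments, at a fixed horizon. When actions are hidden, the long-run payoffs of discounted games are described by Fudenberg and Levine \cite{fl} and Fudenberg, Levine and Maskin \cite{flm}, and in continuous time by Sannikov \cite{sann} and Bernard and Frei \cite{bf}. The finite-horizon folk theorem of H\"orner and Renault \cite{hr} relies on multiple equilibria of the stage game, which are absent here. To our knowledge, none of these works identifies the size of the terminal perturbation needed under imperfect monitoring, or what a perturbation of a given exponential order can achieve.

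\vspace{0.5em}
We answer both questions for the time-homogeneous version of the model of \cite{ep}. We assume that costs grow at least quadratically, that the one-shot game has a unique equilibrium which is Lipschitz in the incentives, and that the linearization of the game at the contract is irreducible. Equilibria are understood in the class used in \cite{ep}, and wagers may depend on the whole path of the output. Without a wager the equilibrium is unique. Let $\Gc_T(\eps)$ be the set of gains, in certainty equivalent, that the Agents can obtain in equilibrium from wagers of stake at most $\eps$. Theorem \ref{th:main} shows that for every $\mu\ge0$
\begin{equation}\label{eq:intro}
\frac1T\,\Gc_T\big(e^{-\mu T}\big)\longrightarrow\Big(1-\frac\mu\lambda\Big)^+\Wc,\quad\text{as }T\to\infty.
\end{equation}
The set $\Wc$ is the analogue of the Fudenberg--Levine set for our risk-averse Agents, and it contains a neighborhood of $0$. The rate $\lambda>0$ is the growth rate of the first absolute moment of a linear SDE, whose solution can be read as a vector of Pareto weights. Every point of the limit is approached by wagers with a unique equilibrium, so no selection rule can help the Principal. If her contract is the optimal one, she loses at least what the Agents gain together.

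\vspace{0.5em}
In mathematical terms, \eqref{eq:intro} is a sharp long-time sensitivity result for a system of quadratic backward stochastic differential equations (BSDEs). Stability results for such systems, such as those of Harter and Richou \cite{har} and Wang \cite{wang}, concern a fixed horizon. Wang also shows that bounded terminal payoffs can have several equilibria in a closely related game, so uniqueness has to be proved. We borrow several ideas. Moving continuation values tangentially to a hypersurface comes from \cite{flm,sann}. Our small-data estimates are in the manner of Tevzadze \cite{tev}. Matrix-valued stochastic exponentials are used for BSDE systems by Jackson \cite{jack}, and moment Lyapunov exponents of linear SDEs were studied by Arnold, Oeljeklaus and Pardoux \cite{aop}. The new point is that this exponent governs, from above and from below, the growth of the set of attainable values while that set is small.

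\vspace{0.5em}
The result also bears on the recommendation of \cite{ep} to hire Agents with very different competition indices $\gamma_i$. In a symmetric linear-quadratic firm with two Agents, and outside one exceptional value of their risk aversion, $\lambda$ is of order $(\gamma_1-\gamma_2)^2$ when the gap is large. The most diverse teams therefore need the smallest wagers. In the same firm, the only teams whose members cannot both profit from a wager by more than its stake are those with $|\gamma_1-\gamma_2|=1$.

\vspace{0.5em}
Section \ref{sec:model} presents the model and Section \ref{sec:main} the main theorem. The upper bound is proved in Section \ref{sec:upper}, and the wagers are constructed in Section \ref{sec:lower}. Section \ref{sec:bench} treats the linear-quadratic firm.

\vspace{1em}
\noindent{\bf Notations:} We fix $N\ge2$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $(e_i)$ for the canonical basis of $\R^N$, $\1:=\sum_ie_i$, $B(r)$ for the closed ball of radius $r$ centered at $0$, and $\Pi_n$ for the orthogonal projection on $n^\perp$. For an $N\times N$ matrix $z=(z^{j,i})$, $z^i$ is its $i$th column and $z_j$ its $j$th row, both seen as vectors of $\R^N$. The essential supremum of $|\eta|$ is $\|\eta\|_\infty$, $\E_t$ is the expectation given $\Fc_t$, and $\Ec$ is the stochastic exponential. Constants denoted by $C$ may change from line to line and never depend on $T$. For a predictable process $Z$ we set
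$$\|Z\|_{[s,t]}^2:=\sup_{\varsigma}\Big\|\E_\varsigma\int_\varsigma^t|Z_u|^2du\Big\|_\infty,$$
over stopping times with values in $[s,t]$, and we say that $Z$ is BMO if $\|Z\|_{[0,T]}<\infty$. We use the following facts from \cite[Chapters 2 and 3]{kaz}.
\begin{itemize}
\item[(B1)] A process $\theta$ is BMO if and only if $D:=\Ec(\int\theta\cdot dW)$ is a martingale satisfying a reverse H\"older inequality, that is, $\sup_\varsigma\|\E_\varsigma[(D_T/D_\varsigma)^q]\|_\infty<\infty$ for some $q>1$.
\item[(B2)] In that case the BMO norms under $\P$ and under $D_T\cdot\P$ are equivalent.
\item[(B3)] (John--Nirenberg) There is a universal $C$ such that, whenever $\|Z\|_{[s,t]}\le1/C$, both $\E_s\exp|\int_s^tZ\cdot dW|$ and $\E_s\exp\int_s^t|Z|^2du$ are at most $2$.
\end{itemize}

\section{Formulation of the problem}\label{sec:model}

We recall the model of \cite{ep}, with coefficients that depend neither on time nor on the output. We then introduce wagers, describe their equilibria, and compute their effect on the Principal.

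\subsection{The firm and the efforts of the Agents}

Let $W$ be an $N$-dimensional Brownian motion under $\P$, with completed natural filtration $(\Fc_t)$. The output of the $N$ projects is $X:=\Sigma W$, for an invertible matrix $\Sigma$. Agent $i$ chooses an effort $a^i$ in a closed set $A^i\subset\R^N$, at a cost $k^i(a^i)\ge0$ per unit of time. A predictable profile $a=(a^1,\dots,a^N)$ gives $W$ the drift $b(a)$:
$$\frac{d\P^a}{d\P}:=\Ec\Big(\int b(a_s)\cdot dW_s\Big)_T,\qquad W^a:=W-\int_0^\cdot b(a_s)ds.$$
The profile is admissible if this stochastic exponential is a martingale with a moment of some order greater than $1$, and if $\int_0^Tb(a_s)ds$ and the $\int_0^Tk^i(a^i_s)ds$ have exponential moments of all orders. We set $h^i(\zeta,a):=\zeta\cdot b(a)-k^i(a^i)$ for $\zeta\in\R^N$. The following assumption is in force throughout.

\begin{Assumption}\label{as:game}
The map $b$ is Lipschitz. Each $k^i$ is continuous, with $k^i(a^i)\ge|a^i|^2/C-C$. For every matrix $z$, the one-shot game with payoffs $h^i(z^i,\cdot)$ has exactly one pure Nash equilibrium $a^\star(z)$, and $a^\star$ is Lipschitz.
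\end{Assumption}

This holds for instance if $b$ is linear, the $A^i$ are convex and the $k^i$ are strongly convex on $\R^N$. Let $R_i>0$ be the risk aversion of Agent $i$, and put
$$f^i(z):=h^i(z^i,a^\star(z))-\frac{R_i}2|z^i|^2.$$
Write $a=a^\star(z)$ and $\tilde a=a^\star(\tilde z)$, and let $a^{-i}$ denote the efforts of the Agents other than $i$. The equilibrium conditions at $\tilde z$ and at $z$ give respectively
\begin{align*}
h^i(z^i,a)-h^i(\tilde z^i,\tilde a)&\le(z^i-\tilde z^i)\cdot b(a)+\tilde z^i\cdot\big(b(a)-b(a^i,\tilde a^{-i})\big),\\
h^i(z^i,a)-h^i(\tilde z^i,\tilde a)&\ge(z^i-\tilde z^i)\cdot b(\tilde a^i,a^{-i})+\tilde z^i\cdot\big(b(\tilde a^i,a^{-i})-b(\tilde a)\big).
\end{align*}
Consequently
\begin{equation}\label{eq:struct}
|f^i(z)-f^i(\tilde z)|\le C(1+|z|+|\tilde z|)\,|z^i-\tilde z^i|+C|\tilde z|\,|z-\tilde z|.
\end{equation}

\subsection{Linear contracts and wagers}

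Agent $i$ has a competition index $\gamma_i\ge0$ and values his relative performance at $\Gamma_i(x):=\gamma_i(x^i-\frac1{N-1}\sum_{l\ne i}x^l)$. Then $\1\cdot(X_T+\Gamma(X_T))=p\cdot W_T$, where
$$p:=\Sigma^\top\Big(1+\gamma_j-\frac1{N-1}\sum_{l\ne j}\gamma_l\Big)_{1\le j\le N}.$$
Let $L\in\R^N$ be the vector of reservation certainty equivalents. We fix a matrix $\bar z$ and consider the linear contract
\begin{equation}\label{eq:contract}
\xi:=L-\Gamma(X_T)+\bar z^\top W_T-f(\bar z)T.
\end{equation}

\begin{Definition}
A wager is a bounded $\Fc_T$-measurable random vector $\eta$ with $\1\cdot\eta=0$. Its stake is $\|\eta\|_\infty$. Under the wager $\eta$, Agent $i$ maximizes the $\P^a$-expectation of
$$U^i(a):=-\exp\Big(-R_i\Big(\xi^i+\eta^i+\Gamma_i(X_T)-\int_0^Tk^i(a^i_s)ds\Big)\Big).$$
An equilibrium of $\eta$ is a Nash equilibrium $a$ among admissible profiles, such that each martingale $\E^{\P^a}_t[U^i(a)]$ satisfies a reverse H\"older inequality under $\P^a$.
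\end{Definition}

This is the class of equilibria of \cite[Section 4.1]{ep}, and uniqueness will always refer to it. If $\E^{\P^a}[U^i(a)]=-e^{-R_iy^i}$ for every $i$, we call $y-L$ the \emph{gain} of the Agents. We denote by $\Gc_T(\eps)$ the set of gains over all equilibria of all wagers of stake at most $\eps$, and by $\Gc^u_T(\eps)$ the subset obtained from wagers that have exactly one equilibrium.

\subsection{Nash equilibria and the associated BSDE}

Put $g(z):=f(\bar z+z)-f(\bar z)$. A solution of
\begin{equation}\label{eq:bsde}
Y_t=\eta+\int_t^Tg(Z_s)ds-\int_t^TZ_s^\top dW_s,\qquad0\le t\le T,
\end{equation}
is a pair $(Y,Z)$ with $Y$ continuous and adapted and $Z$ BMO. The next lemma is the part of the correspondence of \cite{ep} that we need. We include a short proof.

\begin{Lemma}\label{lem:nash}
$(i)$ For every equilibrium $a$ of $\eta$, there is a solution of \eqref{eq:bsde} such that $a=a^\star(\bar z+Z)$ and the gain is $Y_0$.

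$(ii)$ If $(Y,Z)$ is a solution with $Z$ bounded, then $a^\star(\bar z+Z)$ is an equilibrium with gain $Y_0$.
\end{Lemma}

\begin{proof}
$(i)$ The predictable representation property is preserved by an equivalent change of measure. By (B1), we can thus write $U^i(a)=-e^{-R_iy^i}\Ec(-R_i\int\zeta^i\cdot dW^a)_T$ with $\zeta^i$ BMO under $\P^a$. Equivalently,
\begin{equation}\label{eq:rep}
\xi^i+\eta^i+\Gamma_i(X_T)=y^i+\int_0^T\zeta^i_s\cdot dW_s-\int_0^T\Big(h^i(\zeta^i_s,a_s)-\frac{R_i}2|\zeta^i_s|^2\Big)ds.
\end{equation}
If Agent $i$ alone deviates, leading to an admissible profile $a'$, his expected utility becomes
\begin{equation}\label{eq:dev}
-e^{-R_iy^i}\E^{\P^{a'}}\Big[\Ec\Big(-R_i\int\zeta^i\cdot dW^{a'}\Big)_Te^{-R_i\int_0^T(h^i(\zeta^i_s,a'_s)-h^i(\zeta^i_s,a_s))ds}\Big].
\end{equation}
Fix $\hat a\in A^i$ and $m>0$. Let him switch to $\hat a$ on the predictable set where $|a|\le m$ and $\hat a$ strictly increases $h^i$. Both profiles are bounded on this set, so $a'$ is admissible by H\"older's inequality. The stochastic exponential in \eqref{eq:dev} has mean at most $1$, so the deviation is strictly profitable unless the set is null. Letting $m\to\infty$ and $\hat a$ range over a countable dense set, we get $a=a^\star(\zeta)$. Hence $b(a)$ is BMO under $\P^a$, and $\zeta$ is BMO under $\P$ by (B2). Subtracting \eqref{eq:contract} from \eqref{eq:rep} gives \eqref{eq:bsde} with $Z=\zeta-\bar z$ and $Y_0=y-L$.

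$(ii)$ The processes $\zeta:=\bar z+Z$ and $a:=a^\star(\zeta)$ are bounded and satisfy \eqref{eq:rep} with $y=L+Y_0$. In \eqref{eq:dev}, the stochastic exponential now has mean $1$ and $h^i(\zeta^i,a')\le h^i(\zeta^i,a)$, so no deviation is profitable. The reverse H\"older inequality follows from (B1).
\end{proof}

\begin{Lemma}\label{lem:uniq}
Let $(Y,Z)$ and $(\tilde Y,\tilde Z)$ solve \eqref{eq:bsde} with bounded terminal values, and let $\tilde Z$ be bounded. Put $\Delta Y:=Y-\tilde Y$ and $\Delta Z:=Z-\tilde Z$. There is a constant $K$, depending on the two solutions, such that
\begin{equation}\label{eq:cont}
\|\Delta Y^i_s\|_\infty\le\|\Delta Y^i_t\|_\infty+K\sqrt{t-s}\,\|\Delta Z\|_{[s,t]},\qquad s\le t,\ 1\le i\le N.
\end{equation}
If the terminal values coincide, so do the solutions.
\end{Lemma}

\begin{proof}
By \eqref{eq:struct}, $g^i(Z)-g^i(\tilde Z)=\theta\cdot\Delta Z^i+\chi$, with $|\theta|\le K(1+|Z|)$ and $|\chi|\le K|\Delta Z|$. The process $\theta$ is BMO. Under the measure $\Q$ with density $\Ec(\int\theta\cdot dW)_T$, we have $\Delta Y^i_s=\E^\Q_s[\Delta Y^i_t+\int_s^t\chi_udu]$. The Cauchy--Schwarz inequality and (B2) give \eqref{eq:cont}.

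Suppose now that $\Delta Y_t=0$, and set $x:=\|\Delta Z\|_{[t-\delta,t]}$. Up to increasing $K$, we have $|\Delta Y|\le K\sqrt\delta\,x$ on $[t-\delta,t]$, and $|g(Z)-g(\tilde Z)|\le K(|\Delta Z|+|\Delta Z|^2)$. It\^o's formula for $|\Delta Y|^2$ yields
$$x^2\le2K^2\sqrt\delta\,x\,(\sqrt\delta\,x+x^2)\le2K^2\sqrt\delta\,\big(\sqrt\delta+\|\Delta Z\|_{[0,T]}\big)x^2.$$
Thus $x=0$ for some $\delta>0$ independent of $t$, and we conclude by backward induction.
\end{proof}

Taking $(\tilde Y,\tilde Z)=(0,0)$, we see that $Y$ is always bounded. We also see that without a wager the only equilibrium is the constant profile $a^\star(\bar z)$, whose gain is $0$.

\subsection{The loss of the Principal}

The Principal has exponential utility with risk aversion $R_P>0$, and her terminal wealth is $\1\cdot(X_T-\xi)$. Define
$$\beta(z):=p\cdot b(a^\star(z))-\sum_{i=1}^N\Big(k^i(a^{\star,i}(z))+\frac{R_i}2|z^i|^2\Big)-\frac{R_P}2|p-z\1|^2.$$
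Consider an equilibrium of a wager. Summing \eqref{eq:rep} over $i$, we find that her wealth equals
$$-\1\cdot(L+Y_0)+\int_0^T(p-\zeta_s\1)\cdot dW^a_s+\int_0^T\Big(\beta(\zeta_s)+\frac{R_P}2|p-\zeta_s\1|^2\Big)ds.$$
By (B1), her certainty equivalent is therefore at most
\begin{equation}\label{eq:principal}
T\max\beta-\1\cdot L-\1\cdot Y_0,
\end{equation}
while it equals $T\beta(\bar z)-\1\cdot L$ without a wager. We call the contract \emph{optimal} when $\bar z$ maximizes $\beta$. It is then the second-best contract of \cite[Section 4.2]{ep}.\footnote{In the arXiv version of \cite{ep}, the last term of $\beta$ is printed with a plus sign inside the norm. We use the expression given by the computation above.}

\section{The critical stake}\label{sec:main}

This section defines the two objects in \eqref{eq:intro} and states the main theorem.

\subsection{The amplification rate}

\begin{Assumption}\label{as:irr}
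The map $f$ is differentiable at $\bar z$. The matrices $C_1,\dots,C_N$ given by
$$C_j^{l,i}:=\frac{\partial f^i}{\partial z^{j,l}}(\bar z)$$
have no common invariant subspace other than $\{0\}$ and $\R^N$.
\end{Assumption}

The entry $C_j^{l,i}$ is the marginal effect on Agent $i$ of increasing the exposure of Agent $l$ to $W^j$. Assumption \ref{as:irr} is in force until the end of Section \ref{sec:lower}. Together with \eqref{eq:struct}, it allows us to write
\begin{equation}\label{eq:lin}
g=\ell+\rho,\qquad\ell(z):=\sum_jC_j^\top z_j,\qquad|\rho(z)|\le\delta|z|+C_\delta|z|^2\ \text{ for every }\delta>0.
\end{equation}
Let $M$ be the invertible matrix-valued solution of
\begin{equation}\label{eq:M}
dM_t=\sum_jC_jM_t\,dW^j_t,\qquad M_0=I_N.
\end{equation}
If a square-integrable pair satisfies $dY=-(\ell(Z)+\chi)dt+Z^\top dW$, with $\int_0^\tau|\chi_s|ds\in L^2$, It\^o's formula gives
\begin{equation}\label{eq:dual}
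Y_0=\E\Big[M_\tau^\top Y_\tau+\int_0^\tau M_s^\top\chi_sds\Big].
\end{equation}
So, to first order, weights $n$ on the Agents at time $0$ become weights $M_\tau n$ at time $\tau$. Set
$$\overline S_t:=\max_{|n|=1}\E|M_tn|,\qquad\underline S_t:=\min_{|n|=1}\E|M_tn|,\qquad\lambda:=\lim_{t\to\infty}\frac1t\log\overline S_t.$$
The limit exists and is finite because $\overline S$ is submultiplicative, locally bounded and at least $1$. The $C_j$ have no common real eigenvector, so
$$\kappa:=\frac12\min_{|n|=1}\sum_j|\Pi_nC_jn|^2>0.$$

\begin{Lemma}\label{lem:lambda}
We have $\lambda\ge\kappa$ and $c_0:=\min_{|u|=|n|=1}\E|u\cdot M_1n|>0$. Moreover $t^{-1}\log\underline S_t\to\lambda$.
\end{Lemma}

\begin{proof}
With $P_t:=M_tn$, the drift of $|P|$ is $\sum_j|\Pi_PC_jP|^2/(2|P|)\ge\kappa|P|$. Hence $\lambda\ge\kappa$.

Fix $n\ne0$, and let $F$ be the space of those $u$ for which the martingale $u\cdot M_tn$ vanishes on $[0,1]$. Computing its quadratic variation shows that $C_j^\top F\subset F$ for all $j$. Thus $F^\perp$ is invariant under the $C_j$. It contains $n$, so $F=\{0\}$. Therefore $\E|u\cdot M_1n|>0$ for $u\ne0$, and $c_0>0$ by compactness.

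Finally, consider the norm $\nu_t(n):=\E|M_tn|$. A supporting linear form at a maximizer on the unit sphere provides a vector $v$ with $|v|\ge\overline S_t$ and $|v\cdot n|\le\nu_t(n)$ for all $n$. By the Markov property, for $|n|=1$,
$$\nu_{t+1}(n)=\E[\nu_t(M_1n)]\ge\E|v\cdot M_1n|\ge c_0\overline S_t.\qedhere$$
\end{proof}

\subsection{The limit set}

In analogy with \cite{fl}, we define
$$H(n):=\sup\{n\cdot g(z):\ zn=0\}\in[0,+\infty],\qquad\Wc:=\{v\in\R^N:\ n\cdot v\le H(n)\text{ for all }n\ne0\}.$$
For example, $H(\1)$ is the best total gain per unit of time that the Agents could get by reallocating their shares of the projects among themselves. Such a trade is an unbounded transfer, and is not a wager.

For $|n|=1$, let $z(n)$ be the matrix with rows $\Pi_nC_jn$. By \eqref{eq:lin}, there is $\delta_0>0$ such that
\begin{equation}\label{eq:test}
z(n)n=0\quad\text{and}\quad n\cdot g(\delta z(n))\ge\kappa\delta,\qquad|n|=1,\ 0<\delta\le\delta_0.
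\end{equation}

\begin{Lemma}\label{lem:W}
The set $\Wc$ is convex and compact, and it contains $B(\kappa\delta_0)$.
\end{Lemma}

\begin{proof}
By \eqref{eq:test}, $H(n)\ge\kappa\delta_0|n|$, so only boundedness needs a proof. Comparing $a^{\star,i}(z)$ with a fixed effort, and using the coercivity of $k^i$, gives $k^i(a^{\star,i}(z))\le C(1+|z^i|^2)$. Hence, when $zn=0$,
$$n\cdot f(\bar z+z)=(\bar zn)\cdot b(a^\star(\bar z+z))-\sum_in^iK^i(z),\quad\text{with }\ \frac{|z^i|^2}C-C\le K^i(z)\le C(1+|z^i|^2).$$
The first term grows at most linearly, so $H(\1)<\infty$. For $n=n_{(i)}:=\delta\1-(1+\delta)e_i$, the constraint reads $z^i=\delta\sum_{l\ne i}z^l$. The quadratic terms are then at most $(CN\delta^2-\delta/C)\sum_{l\ne i}|z^l|^2$, so $H(n_{(i)})<\infty$ for small $\delta>0$. For such $\delta$, the sum of the $n_{(i)}$ is a negative multiple of $\1$. The convex cone generated by $\1$ and the $n_{(i)}$ thus contains $\pm\1$ and every $-e_i$. It is the whole space, and $\Wc$ is bounded.
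\end{proof}

\subsection{The main result}

\begin{Theorem}\label{th:main}
Let Assumptions \ref{as:game} and \ref{as:irr} hold, and let the Agents be paid according to \eqref{eq:contract}.
\begin{itemize}
\item[$(i)$] If $0\le\mu\le\lambda$, both $T^{-1}\Gc_T(e^{-\mu T})$ and $T^{-1}\Gc^u_T(e^{-\mu T})$ converge to $(1-\mu/\lambda)\Wc$ in Hausdorff distance as $T\to\infty$.
\item[$(ii)$] If $\mu>\lambda$, there is $c>0$ such that the following holds for large $T$. In every equilibrium of every wager of stake at most $e^{-\mu T}$, the certainty equivalents of the Agents and of the Principal are within $e^{-cT}$ of their values without a wager.
\item[$(iii)$] If the contract is optimal and $0\le\mu<\lambda$, there is $c>0$ such that the following holds for large $T$. Some wager of stake at most $e^{-\mu T}$ has a unique equilibrium, in which every Agent gains $cT$ and the Principal loses at least $NcT$.
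\end{itemize}
\end{Theorem}

\section{Upper bounds on the gains}\label{sec:upper}

We follow an arbitrary solution of \eqref{eq:bsde} backward in time. While it is small, it grows at most at the exponential rate $\lambda$. After that it stays in a set that grows linearly.

\subsection{Small continuation values}

\begin{Lemma}\label{lem:small}
Let $\lambda'>\lambda$. There are $\tau>0$, $r_0\in(0,1]$ and $C$, independent of $T$, with the following property. If $(Y,Z)$ solves \eqref{eq:bsde} and $\|Y_t\|_\infty\le r\le r_0$, then, with $I:=[(t-\tau)^+,t]$,
$$|Y|\le Cr\ \text{ on }I,\qquad\|Z\|_I\le Cr,\qquad\text{and}\qquad\|Y_{t-\tau}\|_\infty\le e^{\lambda'\tau}r\ \text{ if }t\ge\tau.$$
\end{Lemma}

\begin{proof}
Choose $\tau$ such that $\overline S_\tau<e^{\lambda'\tau}$.

{\bf Step 1.} Fix $c_1$ with $|g(z)|\le c_1(|z|+|z|^2)$. Set $r_*:=1/(8c_1)$ and $\Lambda:=e^{2c_1^2\tau}$, and take $r_0$ such that $\sqrt N\Lambda r_0\le r_*/2$. Suppose that $|Y|\le r_*$ on $[s,t]\subset I$. On this interval $2|Y||g(Z)|\le4c_1^2|Y|^2+|Z|^2/2$, so It\^o's formula for $e^{4c_1^2u}|Y_u|^2$ gives
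\begin{equation}\label{eq:apriori}
|Y|\le\Lambda r\ \text{ on }[s,t],\qquad\|Z\|_{[s,t]}^2\le2\Lambda^2r^2.
\end{equation}
Apply \eqref{eq:cont} with $(\tilde Y,\tilde Z)=(0,0)$. There is $\delta>0$, depending on the solution but not on $s$, such that $|Y|\le\sqrt N\Lambda r+r_*/2\le r_*$ on $[(s-\delta)^+,s]$. Starting from $s=t$, we obtain \eqref{eq:apriori} on the whole of $I$ in finitely many steps.

{\bf Step 2.} Let $t\ge\tau$, and let $M'$ solve \eqref{eq:M} from $M'_{t-\tau}=I_N$. For a unit vector $n$ and any $\delta>0$, the conditional form of \eqref{eq:dual} gives
$$n\cdot Y_{t-\tau}\le\overline S_\tau r+\E_{t-\tau}\Big[\sup_I|M'|\int_I\big(\delta|Z_s|+C_\delta|Z_s|^2\big)ds\Big]\le\big(\overline S_\tau+C\delta+CC_\delta r\big)r.$$
Here we used the Cauchy--Schwarz inequality and the bound $\E_{t-\tau}[(\int_I|Z_s|^2ds)^2]\le Cr^4$, which follows from Step 1 and (B3). It remains to choose $\delta$, and then $r_0$, small enough.
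\end{proof}

\subsection{Large continuation values}

The next lemma does not use Assumption \ref{as:irr}.

\begin{Lemma}\label{lem:half}
Every solution of \eqref{eq:bsde} satisfies $n\cdot Y_0\le tH(n)+|n|\,\|Y_t\|_\infty$, for all $t\in[0,T]$ and all $n$ with $H(n)<\infty$.
\end{Lemma}

\begin{proof}
Let $|n|=1$. Since $Z\Pi_nn=0$ and $|Z-Z\Pi_n|=|Zn|$, \eqref{eq:struct} gives
$$n\cdot g(Z)\le H(n)+C(1+|Z|)|Zn|=H(n)+\theta\cdot Zn,$$
for a BMO process $\theta$. Hence $n\cdot Y_0\le n\cdot Y_t+tH(n)-\int_0^tZ_sn\cdot(dW_s-\theta_sds)$. By (B1) and (B2), the last term has mean zero under $\Ec(\int\theta\cdot dW)_T\cdot\P$.
\end{proof}

Let $0\le\mu\le\lambda<\lambda'$, and consider an equilibrium of a wager of stake at most $e^{-\mu T}$. With $\tau$ and $r_0$ as in Lemma \ref{lem:small}, let $m\ge0$ be the largest integer such that $e^{\lambda'm\tau-\mu T}\le r_0$, or $m=0$ if there is none. Then $\mu T/\lambda'-C\le m\tau\le T$, and $m$ applications of Lemma \ref{lem:small} give $\|Y_{T-m\tau}\|_\infty\le1$. We apply Lemma \ref{lem:half} at $t=T-m\tau$ and use $|n|\le H(n)/(\kappa\delta_0)$. This proves the following.

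\begin{Proposition}\label{prop:upper}
If $0\le\mu\le\lambda<\lambda'$, then $\Gc_T(e^{-\mu T})\subset\big((1-\mu/\lambda')T+C\big)\Wc$.
\end{Proposition}

\subsection{Stakes below the threshold}

\begin{proof}[Proof of Theorem \ref{th:main}$(ii)$]
Take $\lambda<\lambda'<\mu$, and let $T$ be so large that $r:=e^{-(\mu-\lambda')T}\le r_0$. The times $T-m\tau$ cut $[0,T]$ into at most $T/\tau+1$ intervals. By Lemma \ref{lem:small} and induction, $|Y|\le Cr$ and $\|Z\|_I\le Cr$ on each such interval $I$. This settles the case of the Agents.

Let $\bar a:=a^\star(\bar z)$ and $\Delta b:=b(a)-b(\bar a)$, so that $|\Delta b|\le C|Z|$. The wealth of the Principal is a constant plus $(p-\bar z\1)\cdot W_T$. Let $\Q$ be the measure under which $W$ has the constant drift $b(\bar a)-R_P(p-\bar z\1)$. The ratio of her expected utilities with and without the wager is
$$\E^\Q\Big[\frac{d\P^a}{d\P^{\bar a}}\Big]=\E^\Q\Big[\prod_Ie^{\Theta_I}\Big],\qquad\Theta_I:=\int_I\Delta b_u\cdot dW_u-\int_I\Big(b(\bar a)\cdot\Delta b_u+\frac12|\Delta b_u|^2\Big)du.$$
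For $I=[s,t]$, (B3) gives $\E_s[\exp(|\Theta_I|/(Cr))]\le C$. Hence $\E_s[(e^{\Theta_I}-1)^2]\le Cr^2$ when $r$ is small. The density of $\Q$ over $I$ has a bounded conditional second moment, so $|\E_s^\Q[e^{\Theta_I}]-1|\le Cr$. By successive conditioning, the ratio lies between $(1-Cr)^{T/\tau+1}$ and $(1+Cr)^{T/\tau+1}$. Her certainty equivalent thus changes by at most $CTr$, and any $c\in(0,\mu-\lambda')$ will do.
\end{proof}

\begin{Remark}
The constraint $\1\cdot\eta=0$ was not used in this section. The bounds therefore also hold when $\eta$ is a bounded error made by the Principal about the comparison map $\Gamma$.
\end{Remark}

\section{Construction of the wagers}\label{sec:lower}

We now read \eqref{eq:bsde} forward in time. Starting from the desired gain, we choose $Z$ so that $Y_T$ is a small zero-sum vector on almost every path, and we take $Y_T$ as the wager.

\begin{Definition}
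For Borel sets $F,F'\subset\R^N$, we write $F\xrightarrow{\tau}F'$ if, for every $t\ge0$ and every $\Fc_t$-measurable $x$ with values in $F$, there is a bounded predictable $Z$ such that
$$x-\int_t^{t+\tau}g(Z_s)ds+\int_t^{t+\tau}Z_s^\top dW_s\in F',\quad a.s.$$
\end{Definition}

These relations can be composed, and the times add up. By Lemmas \ref{lem:nash} and \ref{lem:uniq},
\begin{equation}\label{eq:steer}
F\xrightarrow{T}B(\eps)\cap\1^\perp\quad\text{implies}\quad F\subset\Gc_T^u(\eps).
\end{equation}
The construction has three phases. In each proof we take $t=0$ to lighten the notation. In general one uses the increments of $W$ after time $t$, which are independent of $x$.

\subsection{From gains of order $T$ to a small ball}

Let $V$ be positively homogeneous of degree $1$ on $\R^N$, and smooth and positive away from $0$. Its gradient does not vanish, since $\nabla V(y)\cdot y=V(y)$. Put
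$$\mathcal DV(y,z):=\nabla V(y)\cdot g(z)-\frac12{\rm Tr}\big[zD^2V(y)z^\top\big].$$

\begin{Lemma}\label{lem:level}
Let $0<r<r'$ and $c>0$. Suppose that for every $y$ in $F:=\{r\le V\le r'\}$ there is a matrix $z$ with $z\nabla V(y)=0$ and $\mathcal DV(y,z)>c$. Then $\{V\le r'\}\xrightarrow{r'/c}\{V\le r\}$.
\end{Lemma}

\begin{proof}
By continuity and compactness, there are $\delta\in(0,{\rm dist}(0,F))$ and a Borel map $y\mapsto\hat z(y)$ on $F$, taking finitely many values, such that
$$\mathcal DV\big(y',\hat z(y)\Pi_{\nabla V(y')}\big)>c\quad\text{whenever }y\in F\text{ and }|y'-y|\le\delta.$$
From a point $y\in F$, run the equation $dY=-g(Z)dt+Z^\top dW$ with the feedback $Z=\hat z(y)\Pi_{\nabla V(Y)}$, which is Lipschitz on $y+B(\delta)$. When $|Y-y|=\delta$, restart from the current point. As soon as $V(Y)\le r$, set $Z=0$, which freezes $Y$ since $g(0)=0$.

The process $Z$ is bounded, so the restarting times cannot accumulate in finite time. Moreover $Z\nabla V(Y)=0$. Until $Y$ is frozen, we therefore have $dV(Y)=-\mathcal DV(Y,Z)dt\le-c\,dt$.
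\end{proof}

\begin{Lemma}\label{lem:phase1}
For every $\vartheta\in(0,1)$ and $r>0$, there is $t_0$ such that $\vartheta t\Wc\xrightarrow{t+t_0}B(r)$ for all $t>0$.
\end{Lemma}

\begin{proof}
{\bf Step 1.} By Lemma \ref{lem:W}, the radial function of $\Wc$ is positive and continuous. Approximating it from below by a smooth function, we find $V$ as above with $\vartheta\Wc\subset\{V\le1\}\subset{\rm int}\,\Wc$. If $V(y)=1$, then $H(\nabla V(y))>\nabla V(y)\cdot y=1$. So there is $z$ such that
$$z\nabla V(y)=0\quad\text{and}\quad\nabla V(y)\cdot g(z)>1.$$
The matrix $z\Pi_{\nabla V(y')}$ has the same properties at nearby points $y'$. By compactness, $z$ can be chosen bounded on $\{V=1\}$, with a uniform margin in the inequality. Along each ray, $\nabla V$ is constant and $D^2V$ decays like $1/V$. The hypothesis of Lemma \ref{lem:level} thus holds with $c=1$ at every point of $\{V\ge r_1\}$, for some $r_1$. We get $\vartheta t\Wc\xrightarrow{t}\{V\le r_1\}$, the case $t\le r_1$ being trivial.

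{\bf Step 2.} Choose $r_2>r$ with $\{V\le r_1\}\subset B(r_2)$, and now take $V(y)=|y|$. For $r\le|y|\le r_2$ and $n=y/|y|$, \eqref{eq:test} gives $\mathcal DV(y,\delta z(n))\ge\kappa\delta-C\delta^2/r$. This is positive for small $\delta$, so Lemma \ref{lem:level} yields $B(r_2)\xrightarrow{t_0}B(r)$ for some $t_0$.
\end{proof}

\subsection{Shrinking the ball at the rate $\lambda$}

Keeping $Y$ on shrinking spheres guarantees only the rate $\kappa$. To reach $\lambda$ we use the duality \eqref{eq:dual}. A \emph{smooth functional} on $[0,\tau]$ is a smooth function, bounded together with its derivatives, of the values of $W$ at finitely many times in $[0,\tau]$.

We need the following standard fact. Let $\psi$ be a smooth functional, $s\in\R$, and $G$ a Lipschitz function of $z$. Then the square-integrable solution of the BSDE with generator $G$ and terminal value $s\psi$ satisfies
\begin{equation}\label{eq:Zbound}
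|Z|\le C|s|,
\end{equation}
where $C$ depends only on $\psi$, $\tau$ and the Lipschitz constant of $G$. Indeed, if $G$ is $C^1$, then by \cite[Proposition 5.3]{ekpq} the Malliavin derivative $D_uY$ solves a linear BSDE with bounded coefficients and terminal value $sD_u\psi$, and $D_tY_t$ is a version of $Z_t$. The usual conditional $L^2$ estimate bounds $D_uY$ by $C|s|$. The general case follows by mollifying $G$.

\begin{Lemma}\label{lem:phase2}
Let $0<\lambda'<\lambda$. There are $\tau,r_0>0$ such that $B(e^{\lambda'\tau}r)\xrightarrow{\tau}B(r)$ for all $r\in(0,r_0]$.
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:lambda}, we can choose $\tau$ with $\underline S_\tau>3e^{\lambda'\tau}$. Consider the convex set
$$\big\{\E[M_\tau^\top\psi]:\ \psi\text{ a smooth functional on }[0,\tau],\ |\psi|\le1/3\big\}.$$
By density, its support function is $n\mapsto\E|M_\tau n|/3\ge\underline S_\tau|n|/3$. It therefore contains $B(e^{\lambda'\tau})$.

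Take a finite $1/3$-net $(y_m)$ of this ball, and write $y_m=\E[M_\tau^\top\psi_m]$. By \eqref{eq:dual} and \eqref{eq:Zbound} with $G=\ell$, there are bounded processes $Z^{(m)}$ such that
$$y_m-\int_0^\tau\ell(Z^{(m)}_s)ds+\int_0^\tau(Z^{(m)}_s)^\top dW_s=\psi_m.$$
Given $x\in B(e^{\lambda'\tau}r)$, take the first $m$ with $|x-ry_m|\le r/3$, and use the control $rZ^{(m)}$. The point reached at time $\tau$ is
$$x-ry_m+r\psi_m-\int_0^\tau\rho(rZ^{(m)}_s)ds.$$
By \eqref{eq:lin}, its norm is at most $2r/3+o(r)$, uniformly in $m$ and in the path. This is less than $r$ for small $r$.
\end{proof}

\subsection{Balancing the budget}

\begin{Lemma}\label{lem:phase3}
There is $c>0$ such that $B(cr)\xrightarrow{1}B(r)\cap\1^\perp$ for all $r\in(0,1]$.
\end{Lemma}

\begin{proof}
Fix a unit vector $u\in\1^\perp$. By Lemma \ref{lem:lambda}, $\E|u\cdot M_1\1|>0$. Hence there is a real-valued smooth functional $\varphi$ on $[0,1]$ with $\nu:=\E[\varphi\,u\cdot M_1\1]>0$.

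Let $G$ be a Lipschitz function that agrees with $g$ for $|z|\le1$. Let $(Y^s,Z^s)$ solve the BSDE on $[0,1]$ with generator $G$ and terminal value $s\varphi u$. By \eqref{eq:Zbound}, for small $|s|$ it also solves the BSDE with generator $g$. The map $s\mapsto y(s):=Y_0^s$ is Lipschitz, and \eqref{eq:lin} and \eqref{eq:dual} give
$$\1\cdot y(s)=\nu s+o(s).$$
For small $|x|$, the intermediate value theorem provides a solution of $\1\cdot y(s)=\1\cdot x$ with $|s|\le2|\1\cdot x|/\nu$. Let $s(x)$ be the smallest one. This function is lower semicontinuous, hence Borel. The control $Z^{s(x)}$ leads from $x$ to
$$x-y(s(x))+s(x)\varphi u,$$
which belongs to $\1^\perp$ and has norm at most $C|x|$.

For a random starting point, we solve the Lipschitz BSDE with terminal value $s(x)\varphi u$. Approximating $s(x)$ by finitely valued random variables shows that its initial value is $y(s(x))$ and that \eqref{eq:Zbound} still holds.
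\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}$(i)$ and $(iii)$]
Let $0\le\mu<\lambda'<\lambda$ and $\vartheta\in(0,1)$. Take $\tau$ and $r_0$ from Lemma \ref{lem:phase2}, $t_0$ from Lemma \ref{lem:phase1} with $r=r_0$, and $c$ from Lemma \ref{lem:phase3}. Let $m\ge0$ be the smallest integer with $r_0e^{-\lambda'm\tau}\le ce^{-\mu T}$. Then
$$t:=T-t_0-m\tau-1\ge(1-\mu/\lambda')T-C,$$
which is positive for large $T$. The three lemmas give
$$\vartheta t\Wc\xrightarrow{t+t_0}B(r_0)\xrightarrow{m\tau}B(ce^{-\mu T})\xrightarrow{1}B(e^{-\mu T})\cap\1^\perp.$$
By \eqref{eq:steer}, for large $T$,
\begin{equation}\label{eq:lower}
\vartheta\big((1-\mu/\lambda')T-C\big)\Wc\subset\Gc_T^u(e^{-\mu T})\subset\Gc_T(e^{-\mu T}).
\end{equation}
Since $\Wc$ is compact, $(i)$ follows from \eqref{eq:lower} and Proposition \ref{prop:upper}, by letting $\vartheta\to1$ and $\lambda'\to\lambda$ from each side. For $\mu=\lambda$, we replace \eqref{eq:lower} by $0\in\Gc^u_T(e^{-\mu T})$.

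Finally, $\Wc$ contains a ball around $0$. So for $\mu<\lambda$, \eqref{eq:lower} shows that $c'T\1\in\Gc_T^u(e^{-\mu T})$ for some $c'>0$ and all large $T$. Together with \eqref{eq:principal}, this proves $(iii)$.
\end{proof}

\section{A linear-quadratic benchmark firm}\label{sec:bench}

We consider a symmetric $N$-Agent version of the benchmark case of \cite{ep}. Let $\Sigma=I_N$, $A^i=\R^N$ and $R_i=R$. Writing $a^{j,i}$ for the effort of Agent $i$ on project $j$, we take
$$b^j(a):=a^{j,j}-\sum_{i\ne j}a^{j,i},\qquad k^i(a^i):=\frac{|a^{i,i}|^2}{2\alpha}+\sum_{j\ne i}\frac{|a^{j,i}|^2}{2\alpha'},\qquad\alpha>\alpha'>0.$$
Each Agent is thus more efficient on his own project. Assumption \ref{as:game} holds, and we take $\bar z$ to be the optimal contract.

\subsection{Irreducibility and the role of the competition indices}

Put $d:=\alpha-\alpha'$ and $\alpha_j:=\alpha'\1+de_j\in\R^N$. Solving the one-shot game gives
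\begin{align*}
f^i(z)&=\sum_j\Big(z^{j,i}\,\alpha_j\cdot z_j-\frac{\alpha_j^i+R}2|z^{j,i}|^2\Big),\\
\beta(z)&=\sum_j\Big(p^j\alpha_j\cdot z_j-\sum_i\frac{\alpha_j^i+R}2|z^{j,i}|^2-\frac{R_P}2|p^j-\1\cdot z_j|^2\Big).
\end{align*}
The map $\beta$ is strictly concave. Its first-order conditions are
\begin{equation}\label{eq:foc}
(\alpha_j^i+R)\bar z^{j,i}=p^j\alpha_j^i+R_P(p^j-\1\cdot\bar z_j).
\end{equation}
Their solution is $\bar z_j=p^js_j$, where $s_j:=s'\1+(s-s')e_j$ and
$$s:=1-\frac w{\alpha+R},\quad s':=1-\frac w{\alpha'+R},\quad w:=\frac{R+(N-1)R_P}{1+R_P\sigma},\quad\sigma:=\frac1{\alpha+R}+\frac{N-1}{\alpha'+R}.$$
Since $w<\alpha'+R$, we have $s>s'>0$. The Principal keeps the share
$$q:=1-\1\cdot s_j=\frac{R\sigma-N+1}{1+R_P\sigma}.$$
Differentiating $f$ and using \eqref{eq:foc}, we find real numbers $\theta_j$ such that
$$C_j=p^jG_j+\theta_jI_N,\qquad G_j:=\alpha_js_j^\top-d\,e_je_j^\top.$$
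The matrices $G_j$ do not depend on the competition indices.

\begin{Proposition}\label{prop:bench}
Suppose that $p^j\ne0$ for all $j$. Then Assumption \ref{as:irr} holds if and only if
\begin{equation}\label{eq:generic}
R(\alpha'+R)\ne(N-1)\alpha'(\alpha+R)\quad\text{and}\quad\alpha\alpha'\ne(R+NR_P)\big((N-2)\alpha'-R\big).
\end{equation}
In that case, if $\lambda_0>0$ denotes the exponent of the firm with equal competition indices,
$$\lambda_0\min_j|p^j|^2\le\lambda\le\lambda_0\max_j|p^j|^2.$$
\end{Proposition}

\begin{proof}
{\bf Step 1.} We show that a nontrivial common invariant subspace $F$ of the $G_j$ can only be $\R\1$ or $\1^\perp$. For $N=2$, the matrix $G_1+G_2$ has equal diagonal entries, and both off-diagonal entries equal $\alpha s'+\alpha's>0$. Its eigenlines are $\R\1$ and $\1^\perp$.

Let $N\ge3$ and $E_j:={\rm span}(\1,e_j)$. We have $G_j=(\1,e_j)Q(\1,e_j)^\top$ for a $2\times2$ matrix $Q$ with determinant $-\alpha's'd\ne0$. So $G_j$ is invertible on $E_j$ and vanishes on $E_j^\perp$, and the orthogonal projection $\pi_j$ on $E_j$ is a polynomial in $G_j$. Write $\pi_j=\pi+u_ju_j^\top$, where $\pi$ projects on $\R\1$ and $u_j$ is the unit vector along $e_j-\1/N$. Then
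$$\sum_j\pi_j=N\pi+\frac N{N-1}(I_N-\pi).$$
It follows that $F$ is invariant under $\pi$, and under each $u_ju_j^\top$. The $u_j$ span $\1^\perp$ and no two of them are orthogonal. Hence $F\cap\1^\perp$ is $\{0\}$ or $\1^\perp$, which proves the claim.

{\bf Step 2.} Modulo $\R\1$, we have
$$G_j\1=-dq\,e_j,\qquad G_j^\top\1=\big((\alpha+(N-1)\alpha')(s-s')-d\big)e_j.$$
Thus $\R\1$ is invariant exactly when $R\sigma=N-1$. Since $s-s'=wd/((\alpha+R)(\alpha'+R))$, the space $\1^\perp$ is invariant exactly when $(\alpha+(N-1)\alpha')w=(\alpha+R)(\alpha'+R)$. After expansion, these are the two equalities excluded in \eqref{eq:generic}.

{\bf Step 3.} The terms $\theta_jI_N$ multiply $M$ by $\Ec(\theta\cdot W)$ and replace $W_t$ by $W_t-\theta t$. By Girsanov's theorem they do not affect $\E|M_tn|$. We may therefore assume that $M=M^p$ solves $dM=\sum_jp^jG_jM\,dW^j$.

Let $|\tilde p^j|\ge|p^j|$ for all $j$. Realize $\tilde p^jW^j$ as $p^jB^j+(|\tilde p^j|^2-|p^j|^2)^{1/2}\tilde B^j$, with independent Brownian motions $B$ and $\tilde B$. Then $\E[M^{\tilde p}_t\,|\,B]$ solves the equation of $M^p$, and Jensen's inequality gives $\E|M^{\tilde p}_tn|\ge\E|M^p_tn|$. So $\lambda$ is nondecreasing in each $|p^j|$. By Brownian scaling, it equals $c^2\lambda_0$ at $p=c\1$, since equal indices correspond to $p=\1$.
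\end{proof}

\subsection{The case of two Agents}

For $N=2$, and for any firm satisfying Assumptions \ref{as:game} and \ref{as:irr}, $\lambda$ solves a one-dimensional eigenvalue problem. Let $n_\omega:=(\cos\omega,\sin\omega)$ and
$$D(\omega):=\frac12\sum_j|\Pi_{n_\omega}C_jn_\omega|^2>0.$$
The periodic problem $D(\phi''+\phi)=\hat\lambda\phi$ has a largest eigenvalue $\hat\lambda$, with a smooth positive eigenfunction $\phi$. Put $\Phi(rn_\omega):=r\phi(\omega)$, so that $D^2\Phi=r^{-1}(\phi''+\phi)\Pi_{n_\omega}$. Then $e^{-\hat\lambda t}\Phi(M_tn)$ is a martingale. As $\Phi$ is comparable to the Euclidean norm, $\lambda=\hat\lambda$. In other words,
$$\lambda=\max_{\phi\ne0\ {\rm periodic}}\ \frac{\int_0^{2\pi}(\phi^2-\phi'^2)\,d\omega}{\int_0^{2\pi}\phi^2/D\;d\omega}.$$
In particular $\lambda$ lies between the harmonic mean of $D$ and its maximum.

In the benchmark firm $p=(1+\gamma_1-\gamma_2,\,1+\gamma_2-\gamma_1)$, and we can also treat the cases where Assumption \ref{as:irr} fails.

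\begin{Theorem}\label{th:two}
Consider the benchmark firm with $N=2$, under the optimal contract.
\begin{itemize}
\item[$(i)$] If $\alpha\alpha'\ne R^2$ and $|\gamma_1-\gamma_2|\ne1$, then Theorem \ref{th:main} applies, and
$$\lambda_0\big(1-|\gamma_1-\gamma_2|\big)^2\le\lambda\le\lambda_0\big(1+|\gamma_1-\gamma_2|\big)^2.$$
\item[$(ii)$] Otherwise, for every $T$ and in every equilibrium of every wager, at least one Agent gains no more than the stake.
\end{itemize}
\end{Theorem}

\begin{proof}
For $N=2$, \eqref{eq:generic} reduces to $\alpha\alpha'\ne R^2$, so $(i)$ follows from Proposition \ref{prop:bench}.

In case $(ii)$, $C_1$ and $C_2$ have a common eigenvector $n$ with positive entries. Indeed, if $\alpha\alpha'=R^2$, then $q=0$ and we take $n=\1$. If $|\gamma_1-\gamma_2|=1$, one of the $C_j$ is a multiple of $I_2$, and we take the Perron vector of the other $G_j$, whose off-diagonal entries are positive.

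When $zn=0$, we then have $n\cdot\ell(z)=0$, and so
$$n\cdot g(z)=-\sum_{i,j}n^i\,\frac{\alpha_j^i+R}2|z^{j,i}|^2\le0.$$
Thus $H(n)=0$, and Lemma \ref{lem:half} gives $n\cdot Y_0\le|n|\,\|\eta\|_\infty\le(n\cdot\1)\|\eta\|_\infty$.
\end{proof}

\begin{Remark}
Bressan and Shen \cite{bs} observed that the Hamilton--Jacobi system of a differential game is unstable when it is not hyperbolic. The amplification found here does not require this. Let $N=2$ and $\alpha\alpha'<R^2$. In the basis $(1,1),(1,-1)$, the off-diagonal entries of $G_1$ are $-dq/2$ and $((\alpha+\alpha')(s-s')-d)/2$, which are both negative. Those of $G_2$ are their opposites. A single change of basis therefore makes $C_1$ and $C_2$ symmetric, and the linearized system $\partial_tv+\frac12\Delta v+\sum_jC_j^\top\partial_jv=0$ has no Fourier mode that grows backward in time. Yet $\lambda>0$ whenever $|\gamma_1-\gamma_2|\ne1$.
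\end{Remark}

\subsection{Economic interpretation}

The process $Y$ can be read as an informal account between the Agents. Making it sensitive to output changes their efforts. A small change of effort has a second-order cost for the Agent who makes it, and a first-order effect on his colleagues, who hold shares of the same projects. A given balance tomorrow can thus support a larger one today, and $\lambda$ is the best rate at which this compounds. In our construction the Agents collude during the first fraction $1-\mu/\lambda$ of the horizon. They spend the remaining time settling the account through their efforts, until what is left can be paid by the wager.

\vspace{0.5em}
Under Assumptions \ref{as:game} and \ref{as:irr}, a fixed cap on side payments is therefore of no use to a Principal who offers the optimal contract for a long period. The cap must decrease like $e^{-\lambda T}$. In the two-Agent benchmark with $\alpha\alpha'\ne R^2$, this requirement becomes more severe as the competition indices move far apart. A gap of exactly $1$ is special because the contract then depends, net of the comparison term, on a single project. There is then a fixed positive weighting of the two Agents under which no wager creates more than its stake.

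\vspace{0.5em}
Our results concern linear contracts, and wagers that may depend on the whole path of the output. We do not know the threshold for wagers on terminal output alone, nor whether a nonlinear contract can be asymptotically optimal and also resist small wagers.

\end{document}
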